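\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\CF}{C_\text{FDF}}
\newcommand{\CC}{C_\text{CDF}}
\newcommand{\RF}{\mathcal{R}_\text{FDF}}
\newcommand{\RC}{\mathcal{R}_\text{CDF}}

\begin{document}

\title{When Does Decoding a Function Help the Relay? Sharp Thresholds for Classes of Binary and Gaussian Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the relay in a two-way relay channel can raise the sum rate by decoding a function of the two messages instead of both messages. The function and the codes are arbitrary, and the downlink is assumed not to be the bottleneck. For symmetric binary-input uplinks whose subchannels are ordered by degradation, we prove that a gain exists if and only if $I(X_1\oplus X_2;Y)>\max\{I(X_1;Y),I(X_2;Y)\}$ for uniform inputs. For multi-antenna Gaussian uplinks, the threshold is an angle. If the users' signal subspaces are at least $60^\circ$ apart, no function gives a gain at any power. If they are closer, some function gives a gain at all sufficiently large powers. In both classes, the converse determines the whole functional-decode-forward rate region, and hence the capacity for computing sums, on the no-gain side of the threshold.
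\end{abstract}

\section{Introduction}

We determine, for two classes of two-way relay channels (TWRCs), when \emph{functional-decode-forward} (FDF) can outperform \emph{complete-decode-forward} (CDF). In CDF the relay decodes both messages. In FDF it decodes some function of them, from which each user can extract the other's message. Ong, Kellett, and Johnson~\cite{okj} analyzed FDF with linear codes (FDF-L), which gives each user the uplink rate $I(X_1\oplus X_2;Y)$, and exhibited a non-adder channel on which it beats CDF. They also noted that the sum is only one of many admissible functions. So when FDF-L loses to CDF, would a better function have won?

A small example shows that this can happen. The inputs are bits. In each channel use the relay sees $X_1$ with probability $\varepsilon$, sees $X_2$ with probability $\varepsilon$, and otherwise sees $X_1\oplus X_2$. It knows which case occurred. At $\varepsilon=1/4$, both CDF and FDF-L have sum rate 1. Now group the channel uses in twos. Each user carries one message in the parity of its two bits, and the relay decodes these messages completely, at sum rate $3/8$. Once it knows the parities, the relay has two looks at the users' first bits, and it misses their sum with probability only $1/8$. FDF-L on these bits adds $7/8$ per user. The sum rate is $17/16$ per channel use. We will see that longer groups give a gain for every $\varepsilon<1/3$, and that no code or function gives one for $\varepsilon\geq1/3$.

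Locating such a threshold requires:
\begin{itemize}
\item a converse that is stronger than the cut-set bound and assumes no structure in the function, and
\item a scheme that keeps the entire CDF sum rate while collecting an arbitrarily small extra gain.
\end{itemize}

Achievable rates for decoding linear functions are given in \cite{ng07,ng11,pp,lim}, and Sen, Lim, and Kim~\cite{slk} prove matching converses for random nested coset ensembles. Khisti, Hern, and Narayanan~\cite{khn} study the channel in our example. They compute the modulo-two sum of the messages at rate $\max\{1/2,1-2\varepsilon\}$, and their upper bound leaves a gap. For multi-antenna Gaussian uplinks, Yuan, Yang, and Collings~\cite{yyc} combine lattice decoding with complete decoding. At high power this improves on CDF when the angle $\theta$ between the users' signal subspaces has $\cos\theta>3/5$, i.e., below about $53^\circ$. The source-coding version of our question, namely when the K\"orner--Marton problem~\cite{km79} admits rates better than Slepian--Wolf coding, is studied by Nair and Wang~\cite{nw} and by Tsujino and Watanabe~\cite{tw}.

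In this paper, the converses rest on one observation. Given the function, either codeword determines the other, so the remaining uncertainty is that of a single codeword. Each codeword can be decoded when the other user's signal is known. If the uplink resolves this uncertainty at least as well as such an interference-free channel does, then the relay has learned essentially all of both messages. Our scheme is a channel counterpart of the layered source code of Ahlswede and Han~\cite{ah} (see also \cite{pp,tw}). As in~\cite{kpt}, its function merges the input pairs that are most easily confused.

We first derive an outer bound and an inner bound. We then obtain the exact criterion for ordered symmetric binary-input uplinks, a class that contains the example of~\cite{okj} and the channel of~\cite{khn}. Next we show that a Gaussian uplink admits a gain at some power if and only if $\theta<60^\circ$. Along the way, we find that the best function can miss half of the TWRC capacity on large alphabets, and that two uplinks with no gain can have a gain when used together.

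\section{Channel Model}

Users 1 and 2 have independent uniform messages $W_i\in\{1,\dotsc,2^{nR_i}\}$ and send codewords $\bs X_i(W_i)$ over a memoryless uplink $p^*(y|x_1,x_2)$. Bold letters denote blocks, $X[t]$ is the input pair $X=(X_1,X_2)$ at time $t$, and logarithms are to base two. As in~\cite{okj}, there is no direct link and the users do not adapt their inputs. We assume that the downlink can deliver whatever the relay decodes.

We consider two kinds of uplinks. A \emph{finite-input} uplink has finite alphabets $\mathcal X_1$ and $\mathcal X_2$, and an output that is finite or has densities. A \emph{Gaussian} uplink is
\begin{equation}
Y=\mathbb G_1X_1+\mathbb G_2X_2+N, \label{eq:gauss}
\end{equation}
where $\mathbb G_1$ and $\mathbb G_2$ are fixed, known, nonzero real matrices, $N$ is a standard Gaussian vector, and each codeword satisfies $\frac1n\sum_tX_i[t]X_i[t]^{\sf T}\preceq P\,\mathbb I$. For single-antenna users this is the usual power constraint.

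\begin{definition}
An \emph{FDF code} consists of two encoders, a function $J=\varphi(W_1,W_2)$ with arbitrary range, and three decoders. They estimate $J$ from $\bs Y$, $W_1$ from $(J,W_2)$, and $W_2$ from $(J,W_1)$. The region $\RF$ is the closure of the set of rate pairs for which all three average error probabilities can be made to vanish as $n\to\infty$.
\end{definition}

Fixing $J=(W_1,W_2)$ gives the multiple-access capacity region $\RC\subseteq\RF$. We write $\CF$ and $\CC$ for the largest sum rates in the two regions. The sum of the messages in any finite group is an admissible $J$, so every outer bound on $\RF$ also applies to computing sums.

\section{Equivocation and Overlap}

We collect three lemmas. The first shows that any gain over CDF must come from uncertainty that the relay keeps after decoding.

\begin{lemma}\label{lem:equiv}
For a sequence of FDF codes with rates $(R_1,R_2)$ and vanishing error probabilities, and for $\{i,j\}=\{1,2\}$,
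\begin{equation}
H(\bs X_i|\bs Y,\bs X_j)=o(n),\quad H(\bs X|J,\bs X_i)=o(n). \label{eq:fano}
\end{equation}
If also $H(\bs X|J,\bs Y)\leq n\Delta+o(n)$, then $R_1+R_2\leq\CC+\Delta$. If this holds with $\Delta=0$, then $(R_1,R_2)\in\RC$.
\end{lemma}

\begin{IEEEproof}
Since $J$ takes at most $2^{n(R_1+R_2)}$ values, Fano's inequality shows that $H(J|\bs Y)$ and $H(W_i|J,W_j)$ are $o(n)$. Hence
\[
H(W_i|\bs Y,\bs X_j)=H(W_i|\bs Y,W_j)=o(n),
\]
which gives the first part of \eqref{eq:fano}. It also gives $H(W_i|\bs X_i)=H(W_i|\bs X_i,W_j,\bs Y)=o(n)$. The second part follows from $H(\bs X|J,\bs X_i)\leq H(W_i|\bs X_i)+H(W_j|J,W_i)$. Finally,
\[
H(W_1,W_2|\bs Y)\leq H(J|\bs Y)+H(\bs X|J,\bs Y)+\sum_iH(W_i|\bs X_i).
\]
So $nR_i\leq I(\bs X_i;\bs Y|\bs X_j)+o(n)$ and $n(R_1+R_2)\leq I(\bs X;\bs Y)+n\Delta+o(n)$. The usual single-letterization for the multiple-access channel~\cite{ct} completes the proof.
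\end{IEEEproof}

The second lemma is due to Payar\'o and Palomar~\cite{payaro}.

\begin{lemma}\label{lem:concave}
Let $S$ be a finitely supported random vector in $\mathbb R^m$, and let $N$ be an independent standard Gaussian vector. The mutual information between $S$ and $(\sqrt{s_l}\,S_l+N_l)_{l\leq m}$ is a concave function of $(s_1,\dotsc,s_m)\in[0,\infty)^m$.
\end{lemma}

\begin{remark}
In nats, the Hessian has entries $-\frac12E[\Sigma_{ll'}^2]$, where $\Sigma$ is the conditional covariance matrix of $S$ given the output. It is negative semidefinite by the Schur product theorem. The components of $S$ may be dependent, which is essential below.
\end{remark}

The third lemma compares two kinds of confusion between pairs of bits.

\begin{lemma}\label{lem:overlap}
Let $K_1$ and $K_2$ be bits, let $K=K_1\oplus K_2$, and let $O$ be an observation. Let $f_{ab}(o)$ be the joint density of $(K_1,K_2,O)$ at $(a,b,o)$. Then
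\begin{align*}
H(K_1|K,O)&\geq2\int\big(\min\{f_{00},f_{11}\}+\min\{f_{01},f_{10}\}\big),\\
H(K|O)&\leq2\int\big(\sqrt{f_{00}}+\sqrt{f_{11}}\big)\big(\sqrt{f_{01}}+\sqrt{f_{10}}\big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
The binary entropy of $p$ lies between $2\min\{p,1-p\}$ and $2\sqrt{p(1-p)}$. Apply the lower bound for each value of $(K,O)$. Apply the upper bound for each value of $O$, and use $\sqrt{a+b}\leq\sqrt a+\sqrt b$.
\end{IEEEproof}

\section{Two New Bounds}

\subsection{An Outer Bound for All Functions}

For a map $g:\mathcal X_1\to\mathcal X_2$, let $T_g$ be the single-user channel $x_1\mapsto p^*(\cdot|x_1,g(x_1))$. Write $T_b$ when $g$ is the constant $b$, and write $I(p,T)$ for the mutual information across a channel $T$ with input distribution $p$.

\begin{theorem}\label{thm:outer}
Consider a finite-input uplink, and let
\begin{equation}
\Delta=\max_{p,\,b,\,g}\big[I(p,T_b)-I(p,T_g)\big]\geq0. \label{eq:delta}
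\end{equation}
Then $\CF\leq\CC+\Delta$. If $\Delta=0$, then $\RF=\RC$. The same holds with the users exchanged.
\end{theorem}

\begin{remark}
The proof uses an auxiliary receiver in the sense of~\cite{gn}. Its telescoping step is the standard one for extending the ``more capable'' order~\cite{km77} to blocks.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
By \eqref{eq:fano}, user 2 has a codeword $\bs b$ with $H(\bs X_1|\bs Y,\bs X_2=\bs b)=o(n)$. Let $\tilde{\bs Y}$ be the output of an independent copy of the uplink with inputs $(\bs X_1,\bs b)$. The codewords are independent, so $H(\bs X_1|\tilde{\bs Y})=o(n)$. Therefore
\begin{equation}
H(\bs X|J,\tilde{\bs Y})\leq H(\bs X_1|\tilde{\bs Y})+H(\bs X|J,\bs X_1)=o(n). \label{eq:aux}
\end{equation}
Let $Q_t=(J,Y[1],\dotsc,Y[t-1],\tilde Y[t+1],\dotsc,\tilde Y[n])$. Replacing $\tilde{\bs Y}$ by $\bs Y$ one symbol at a time gives
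\begin{align}
&H(\bs X|J,\bs Y)-H(\bs X|J,\tilde{\bs Y})\nonumber\\
&\quad=\sum_{t=1}^n\big[I(X_1[t];\tilde Y[t]\,|Q_t)-I(X[t];Y[t]\,|Q_t)\big]. \label{eq:hybrid}
\end{align}

Fix $t$ and a value of $Q_t$. The two channels at time $t$ are unchanged by this conditioning, and the input pair has some joint distribution with first marginal $p$. We can realize this distribution as $X_2=\Gamma(X_1)$, where $\Gamma$ is a random map independent of $X_1$. Then
\[
I(X;Y)=I(\Gamma,X_1;Y)\geq I(X_1;Y|\Gamma)\geq\min_gI(p,T_g),
\]
while $I(X_1;\tilde Y)=I(p,T_{b[t]})$. So each term of \eqref{eq:hybrid} is at most $\Delta$. The theorem follows from \eqref{eq:aux} and Lemma~\ref{lem:equiv}.
\end{IEEEproof}

We apply the bound to two uplinks whose gains $(G_1,G_2)$ are drawn afresh in each channel use and are known only to the relay.

\begin{corollary}\label{cor:fading}
(i) Suppose the relay observes $G_1(-1)^{X_1}+G_2(-1)^{X_2}+N$, where the inputs are bits and $G_1,G_2,N$ are independent zero-mean Gaussian variables with any positive variances. Then $\RF=\RC$.

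(ii) Suppose the relay observes $G_1X_1+G_2X_2$ in the field of size $q$, where $G_1$ and $G_2$ are independent and uniform. Then $\CF\leq\log q+1$.
\end{corollary}

\begin{IEEEproof}
(i) Each $T_g$ is equivalent to an antipodal fading channel. Its gain is $G_1$ if $g$ is constant, and $G_1\pm G_2$ otherwise. The latter is Gaussian with a larger variance, so $\Delta=0$.

(ii) Here $\CC\leq\log q$ and $I(p,T_b)\leq H(X_1)$, so it suffices to show that $H(X_1|Y)\leq1$ across each $T_g$. Two distinct inputs of $T_g$ give the same output with probability $1/q$. Let $\Pi$ be the total $p$-probability of the inputs consistent with $Y$. By Jensen's inequality,
\begin{align*}
H(X_1|Y)&=E\log\frac{\Pi}{p(X_1)}\\
&\leq\log\sum_{x_1}\Big[p(x_1)+\frac{1-p(x_1)}q\Big]=\log\Big(2-\frac1q\Big).
\end{align*}
This is less than one.
\end{IEEEproof}

\begin{remark}
In (ii), if the downlink can carry $Y$ itself, the users attain the sum rate $2(1-1/q)\log q$. So as $q\to\infty$, the best function attains only half of the sum capacity of the TWRC. No uplink has a larger loss, because neither user's rate can exceed $\CC$.
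\end{remark}

\subsection{An Inner Bound from Paired Inputs}

A \emph{pairing} of an input alphabet is a partition into two parts, labeled 0 and 1, together with an involution $\pi$ that exchanges the parts. For real vector inputs, $\pi$ must preserve Lebesgue measure. Integrals over finite alphabets are sums.

\begin{theorem}\label{thm:inner}
Consider a finite-input uplink with independent inputs, or a Gaussian uplink with independent $\mathcal N(0,P\,\mathbb I)$ inputs. Let $f(x_1,x_2,y)$ be the joint density of the inputs and the output. For any pairings $\pi_1$ and $\pi_2$,
\begin{equation}
\CF\geq I(X;Y)+\omega-\beta_1-\beta_2, \label{eq:inner}
\end{equation}
where, with integrals taken over $(x_1,x_2,y)$,
\begin{align*}
\omega&=\int\min\{f(x_1,x_2,y),f(\pi_1x_1,\pi_2x_2,y)\},\\
\beta_1&=\int\sqrt{f(x_1,x_2,y)f(\pi_1x_1,x_2,y)},\\
\beta_2&=\int\sqrt{f(x_1,x_2,y)f(x_1,\pi_2x_2,y)}.
\end{align*}
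\end{theorem}

\begin{remark}
The term $\omega$ measures how easily the relay overlooks a change in both inputs, which FDF need not detect. The terms $\beta_i$ measure how easily it overlooks a change in one input, which FDF must detect. The theorem can be applied to $k$ channel uses taken as one letter, and it then bounds $k\CF$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Let $K_i$ be the label of the part containing $X_i$, and let $V_i$ be the member of $\{X_i,\pi_iX_i\}$ in part 0. Then $X_i$ and $(V_i,K_i)$ determine each other. Put $V=(V_1,V_2)$, $K=K_1\oplus K_2$, and $h=H(K|V,Y)$. Fix $\eta>0$.

\noindent{\bf Codebooks:}
Choose a binary matrix $\mathbb B$ with $\lceil n(h+\eta)\rceil$ rows such that, for i.i.d.\ inputs, $\bs K$ can be reliably recovered from $(\mathbb B\bs K,\bs V,\bs Y)$. A uniformly random matrix has this property, because with probability tending to one $\bs K$ lies in a list of at most $2^{n(h+\eta/2)}$ words determined by $(\bs V,\bs Y)$.

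User $i$ splits its message into an outer and an inner message. For each outer message, independently draw $(\bs V_i,\bs S_i)$ from the distribution that $(\bs V_i,\mathbb B\bs K_i)$ has under i.i.d.\ inputs. For each inner message under it, independently draw $\bs K_i$ from the conditional distribution given $(\bs V_i,\bs S_i)$. The user sends the word $\bs X_i$ determined by $(\bs V_i,\bs K_i)$. Over this ensemble, the transmitted symbols are i.i.d.\ with the prescribed distribution.

\noindent{\bf Decoding at the relay:}
The triple $(\bs V_1,\bs V_2,\bs Y)$ is i.i.d.\ and is independent of the unsent outer codewords. The usual random coding argument therefore lets the relay decode both outer messages at any sum rate below $I(V;Y)$. It then knows $\bs V$ and $\bs S_1\oplus\bs S_2=\mathbb B\bs K$, and it recovers $\bs K$. Let $J$ consist of $\bs K$ and the two outer messages.

\noindent{\bf Decoding at the users:}
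From $J$ and its own message, the other user obtains user $i$'s outer message and $\bs K_i$. With probability tending to one,
\[
p(\bs K_i|\bs V_i)\leq2^{-n(H(K_i|V_i)-\eta)},\quad p(\bs S_i|\bs V_i)\geq2^{-n(h+2\eta)}.
\]
The first bound is the law of large numbers, and the second follows by counting the values of $\bs S_i$. When both hold, another inner message has the same word with probability
\[
p(\bs K_i|\bs V_i,\bs S_i)\leq2^{-n(H(K_i|V_i)-h-3\eta)}.
\]
So the inner message is recovered reliably at rate $\max\{0,H(K_i|V_i)-h-4\eta\}$.

Some code in the ensemble does as well as the average. In the Gaussian case, replace by zero every codeword that violates the input constraint with $(1+\eta)P$ in place of $P$, and append $\lceil\eta n\rceil$ idle channel uses. This enforces the constraint and adds a vanishing error probability.

\noindent{\bf Sum rate:}
Let $\eta\to0$. By the chain rule,
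\begin{align}
\CF&\geq I(V;Y)+H(K_1,K_2|V)-2h\nonumber\\
&=I(X;Y)+H(K_1|K,V,Y)-H(K|V,Y). \label{eq:exact}
\end{align}
Now apply Lemma~\ref{lem:overlap} with $O=(V,Y)$ and $f_{ab}(v,y)=f(\pi_1^av_1,\pi_2^bv_2,y)$. Its two right-hand sides are $\omega$ and $\beta_1+\beta_2$.
\end{IEEEproof}

\section{Comparison of FDF and CDF}

We now prove the two threshold results, and then evaluate some examples.

\subsection{Binary-Input Uplinks}

An uplink with binary inputs and a finite output alphabet is \emph{symmetric} if, for each $d\in\{0,1\}^2$, there is an output permutation $\sigma_d$ with $p^*(\sigma_dy|x\oplus d)=p^*(y|x)$ for all $x$ and $y$. For $d\in\{10,01,11\}$, its \emph{subchannel} $L_d$ is the binary-input channel with rows $p^*(\cdot|00)$ and $p^*(\cdot|d)$. The uplink is \emph{ordered} if, for each $d\in\{10,01\}$, one of $L_d$ and $L_{11}$ is a degraded version of the other.

\begin{theorem}\label{thm:binary}
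Consider an ordered symmetric binary-input uplink. Then $\CF>\CC$ if and only if, for independent uniform inputs,
\begin{equation}
I(X_1\oplus X_2;Y)>\max\{I(X_1;Y),I(X_2;Y)\}. \label{eq:criterion}
\end{equation}
If \eqref{eq:criterion} fails, then $\RF=\RC$.
\end{theorem}

\begin{remark}
FDF-L beats CDF only under the stronger condition $I(X_1\oplus X_2;Y)>\frac12I(X_1,X_2;Y)$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:binary}]
By symmetry and concavity, uniform inputs attain $\CC$. Let $I_d$ be the mutual information across $L_d$ for a uniform input. The chain rule gives
\begin{gather*}
I_{10}=\CC-I(X_2;Y),\quad I_{01}=\CC-I(X_1;Y),\\
I_{11}=\CC-I(X_1\oplus X_2;Y).
\end{gather*}
So \eqref{eq:criterion} says that $I_{11}<\min\{I_{10},I_{01}\}$.

Let $Z_d=\sum_y\sqrt{p^*(y|00)p^*(y|d)}$. Both $I_d$ and $1-Z_d$ are $f$-divergences between the rows of $L_d$, with strictly convex generators. Hence a degradation either decreases both strictly, or yields a sufficient statistic. In the second case it preserves the mutual information for every input distribution.

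\noindent{\bf Converse:}
Suppose that \eqref{eq:criterion} fails, say $I_{11}\geq I_{10}$. Either $L_{10}$ is a degraded version of $L_{11}$, or $L_{11}$ is obtained from $L_{10}$ by a sufficient statistic. In both cases $I(p,L_{11})\geq I(p,L_{10})$ for all $p$. Up to an output permutation, $T_g$ equals $L_{10}$ for the two constant maps $g$, and $L_{11}$ for the two bijections. So $\Delta=0$, and Theorem~\ref{thm:outer} gives $\RF=\RC$.

\noindent{\bf Achievability:}
Suppose that \eqref{eq:criterion} holds. Then $L_{11}$ is a degraded version of both other subchannels, with a strict loss, so $Z_{11}>\max\{Z_{10},Z_{01}\}$. Apply Theorem~\ref{thm:inner} to $k$ channel uses with uniform inputs. Let $\pi_i$ complement all $k$ bits, and label the parts by the first bit. Then $\beta_1=Z_{10}^k$ and $\beta_2=Z_{01}^k$.

To bound $\omega$, let $\Lambda_1,\dotsc,\Lambda_k$ be independent copies of $\log[p^*(y|x)/p^*(y|x\oplus11)]$, where $(x,y)$ has distribution $\sqrt{p^*(y|x)p^*(y|x\oplus11)}/(4Z_{11})$. They are bounded. They have mean zero, because $x\mapsto x\oplus11$ preserves the distribution and reverses the sign. From $\min\{a,b\}=\sqrt{ab}\,2^{-|\log(a/b)|/2}$ and Jensen's inequality,
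\[
\omega=Z_{11}^k\,E\,2^{-|\Lambda_1+\dots+\Lambda_k|/2}\geq Z_{11}^k\,2^{-O(\sqrt k)}.
\]
For large $k$ this exceeds $\beta_1+\beta_2$, and so $k\CF>k\CC$.
\end{IEEEproof}

The hypotheses hold throughout two natural families.

\begin{corollary}\label{cor:families}
(i) Suppose the relay sees only $X_1$, only $X_2$, or only $X_1\oplus X_2$ with probabilities $e_1$, $e_2$, and $e_\oplus$, and otherwise sees both inputs or nothing. The case is independent of the inputs and known to the relay. Then $\CF>\CC$ if and only if $e_\oplus>\max\{e_1,e_2\}$.

(ii) Suppose $Y=(X_1\oplus N_1,X_2\oplus N_2)$, where the noise bits have any joint distribution. Then $\CF>\CC$ if and only if $H(N_1\oplus N_2)<\min\{H(N_1),H(N_2)\}$.

In both cases, $\RF=\RC$ when the condition fails.
\end{corollary}

\begin{IEEEproof}
Both uplinks are symmetric, and the stated conditions are \eqref{eq:criterion}. In (i) the subchannels are erasure channels, so they are ordered.

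For (ii), we use Blackwell's theorem~\cite{blackwell}: a channel with rows $(r_0',r_1')$ is a degraded version of one with rows $(r_0,r_1)$ if and only if $\sum_y(r_0'-\gamma r_1')^+\leq\sum_y(r_0-\gamma r_1)^+$ for all $\gamma\geq0$. Put $F(a,b)=(a-\gamma b)^++(b-\gamma a)^+$. For $a\geq a'$ and $b\geq b'$, convexity of the positive part gives
\[
F(a,b)+F(a',b')\leq F(a,b')+F(a',b).
\]
Let $\nu_1\geq\nu_2\geq\nu_3\geq\nu_4$ be the four noise probabilities. Since $F$ is symmetric,
\begin{align*}
F(\nu_1,\nu_2)+F(\nu_3,\nu_4)&\leq F(\nu_1,\nu_3)+F(\nu_2,\nu_4)\\
&\leq F(\nu_1,\nu_4)+F(\nu_2,\nu_3).
\end{align*}
These are the sums in Blackwell's theorem for the three subchannels, in an order that does not depend on $\gamma$. So the uplink is ordered.
\end{IEEEproof}

\subsection{Gaussian Uplinks}

Let $\theta=\theta_1\leq\theta_2\leq\dotsb$ be the principal angles between the column spaces of $\mathbb G_1$ and $\mathbb G_2$ in \eqref{eq:gauss}. For single-antenna users, $\theta$ is the angle between the lines spanned by their channel vectors. Define
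\[
\rho(P)=\max\,\langle\mathbb G_1\delta_1,\mathbb G_2\delta_2\rangle,
\]
where the maximum is over vectors with $\|\mathbb G_i\delta_i\|^2+\|\delta_i\|^2/P=1$ for $i\in\{1,2\}$.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian uplink \eqref{eq:gauss}.

(i) If $\theta\geq60^\circ$, then $\RF=\RC$ for every $P$. More generally, for any $\theta>0$ and every $P$,
\begin{equation}
\CF\leq\CC+\frac12\sum_{l:\,\theta_l<60^\circ}\log\frac1{2(1-\cos\theta_l)}. \label{eq:gaussouter}
\end{equation}

(ii) If $\rho(P)>1/2$, then $\CF>\CC$. If $\theta<60^\circ$, this holds for all sufficiently large $P$.
\end{theorem}

\begin{remark}
For single-antenna users with unit-norm channel vectors, $\rho(P)=P\cos\theta/(1+P)$. So for $\theta<60^\circ$, part (ii) applies once $P>1/(2\cos\theta-1)$. The cut-set bound on the sum rate exceeds $\CC$ by $-\frac12\log(1-\rho(P)^2)$, and therefore rules out a gain only at $\theta=90^\circ$.
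\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]

\noindent{\bf Converse:}
Choose orthonormal bases $(u_l)$ and $(v_l)$ of the two column spaces with $\langle u_l,v_l\rangle=\cos\theta_l$ and $\langle u_l,v_{l'}\rangle=0$ for $l\neq l'$. Put $\lambda_l=1-\cos\theta_l$, with $\lambda_l=1$ for an index that occurs in only one basis. For all real coefficients,
\begin{equation}
\Big\|\sum_la_lu_l+\sum_lb_lv_l\Big\|^2\geq\sum_l\lambda_la_l^2+\sum_l\lambda_lb_l^2, \label{eq:quad}
\end{equation}
because $2a_lb_l\geq-a_l^2-b_l^2$.

Write $\mathbb G_1X_1=\sum_lA_lu_l$ and $\mathbb G_2X_2=\sum_lB_lv_l$. For a given FDF code and nonnegative vectors $s$ and $s'$, define
\[
\Phi(s,s')=H\Big(\bs X\,\Big|\,J,\big(\sqrt{s_l}\bs A_l+\bs N_l\big)_l,\big(\sqrt{s_l'}\bs B_l+\bs N_l'\big)_l\Big),
\]
where all noise components are independent standard Gaussians. The function $\Phi$ is nonincreasing in each coordinate. It is convex, by Lemma~\ref{lem:concave} applied for each value of $J$.

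By \eqref{eq:quad}, there is a linear map $\mathbb M$ of norm at most one that sends $\sum a_lu_l+\sum b_lv_l$ to $\big((\sqrt{\lambda_l}a_l)_l,(\sqrt{\lambda_l}b_l)_l\big)$. Applying $\mathbb M$ to each $Y[t]$ and adding independent Gaussian noise of covariance $\mathbb I-\mathbb M\mathbb M^{\sf T}$ produces the observations in $\Phi(\lambda,\lambda)$. Data processing and convexity now give
\begin{equation}
H(\bs X|J,\bs Y)\leq\Phi(\lambda,\lambda)\leq\tfrac12\Phi(2\lambda,0)+\tfrac12\Phi(0,2\lambda). \label{eq:midpoint}
\end{equation}
Let $\mathbf 1$ be the all-ones vector. The observations in $\Phi(\mathbf 1,0)$ are equivalent to $\mathbb G_1\bs X_1+\bs N$. So by \eqref{eq:fano},
\[
\Phi(\mathbf 1,0)\leq H(\bs X_1|\bs Y,\bs X_2)+H(\bs X|J,\bs X_1)=o(n),
\]
and likewise $\Phi(0,\mathbf 1)=o(n)$. If $\theta\geq60^\circ$, then $2\lambda_l\geq1$ for all $l$. The right-hand side of \eqref{eq:midpoint} is then $o(n)$, and Lemma~\ref{lem:equiv} gives $\RF=\RC$.

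For \eqref{eq:gaussouter}, raise each coordinate $2\lambda_l<1$ to 1, one scalar observation at a time. Such a step replaces an observation $A+N+N'$ by $A+N$, where $N$ has variance 1 and $N'$ has variance $1/(2\lambda_l)-1$. Let $O$ denote $J$ and the other observations, and let $\mathsf h$ denote differential entropy. The step lowers the conditional entropy of $\bs X$ by
\begin{align*}
I(\bs X;A+N|A+N+N',O)&\leq\mathsf h(N')-\mathsf h(N|N+N')\\
&=\tfrac12\log\tfrac1{2\lambda_l}.
\end{align*}
So $\Phi(2\lambda,0)$ and $\Phi(0,2\lambda)$ are each at most $\frac n2\sum_{l:2\lambda_l<1}\log\frac1{2\lambda_l}+o(n)$. Now \eqref{eq:midpoint} and Lemma~\ref{lem:equiv} give \eqref{eq:gaussouter}.

\noindent{\bf Achievability:}
Independent $\mathcal N(0,P\,\mathbb I)$ inputs attain $\CC$. Let $\mathbb G=[\mathbb G_1\ \mathbb G_2]$ and $D(d)=\|\mathbb Gd\|^2+\|d\|^2/P$. The density $f(x,y)$ is proportional to $\exp(-\|x\|^2/(2P)-\|y-\mathbb Gx\|^2/2)$, so
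\begin{equation}
\sqrt{f(x,y)f(x+d,y)}=f(x+d/2,y)\,e^{-D(d)/8}. \label{eq:bhatt}
\end{equation}
Take a maximizing pair in the definition of $\rho=\rho(P)$, and reverse the sign of $\delta_2$. With $\delta=(\delta_1,\delta_2)$,
\[
D(\delta_1,0)=D(0,\delta_2)=1,\qquad D(\delta)=2-2\rho<1.
\]
For $r>0$, let $m_i(x_i)=\lfloor\langle x_i,\delta_i\rangle/(r\|\delta_i\|^2)\rfloor$, and label the parts by the parity of $m_i$. Set $\pi_ix_i=x_i+r\delta_i$ if $m_i$ is odd, and $\pi_ix_i=x_i-r\delta_i$ otherwise. This is a pairing. Integrating \eqref{eq:bhatt} for each of the two shifts gives $\beta_i\leq2e^{-r^2/8}$.

To bound $\omega$, consider the set where $\|x+r\delta/2\|\leq1$ and $\|y\|\leq1$. Its volume does not depend on $r$. For large $r$ we have $m_1=m_2=-1$ on this set, so the two pairings together send $x$ to $x+r\delta$. Both $f(x,y)$ and $f(x+r\delta,y)$ are at least $\exp(-r^2D(\delta)/8-O(r))$ there. Hence
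\[
\omega\geq\exp\big(-(2-2\rho)r^2/8-O(r)\big).
\]
This exceeds $\beta_1+\beta_2$ for large $r$, and Theorem~\ref{thm:inner} gives $\CF>\CC$.

Finally, choose $\xi_1$ and $\xi_2$ with $\mathbb G_1\xi_1=u_1$ and $\mathbb G_2\xi_2=v_1$. Normalizing them gives $\rho(P)\geq\cos\theta\prod_i(1+\|\xi_i\|^2/P)^{-1/2}$. If $\theta<60^\circ$, this exceeds $1/2$ for all large $P$.
\end{IEEEproof}

\subsection{Numerical Calculations}

\subsubsection{The Erasure Uplink}
Return to the channel in the introduction, with $0\leq\varepsilon\leq1/2$. Here $\CC=1$. For the pairing that complements $k$ bits, $K_1$ is hidden given $K$ exactly when all $k$ uses show the sum. The bit $K$ is hidden exactly when all $k$ uses show the same user. So \eqref{eq:exact} reads
\begin{equation}
\CF\geq1+\frac{(1-2\varepsilon)^k-2\varepsilon^k}k. \label{eq:erasure}
\end{equation}
The case $k=1$ is FDF-L. Taking $k=2$ and $k=3$, and using Corollary~\ref{cor:families}, we obtain the following sum rates.

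\begin{center}
\begin{tabular}{c|cccc}
$\varepsilon$ & FDF-L & CDF & $\CF$ & cut-set\\
\hline
$1/4$ & $1$ & $1$ & $\geq1.0625$ & $1.5$\\
$3/10$ & $0.8$ & $1$ & $\geq1.0033$ & $1.4$\\
$1/3$ & $0.6667$ & $1$ & $=1$ & $1.3333$
\end{tabular}
\end{center}

On this channel $K_i$ is uniform and independent of $V_i$, so the inner layer can use the dithered linear code of~\cite{okj}. The outer rates can be taken equal, by symmetry. The relay then obtains the modulo-two sum of the messages, at half the rate in \eqref{eq:erasure}. It follows that the modulo-sum capacity studied in~\cite{khn} equals $1/2$ if and only if $\varepsilon\geq1/3$. In particular, the rate $\max\{1/2,1-2\varepsilon\}$ is optimal for $\varepsilon\geq1/3$ and is not optimal for $1/4\leq\varepsilon<1/3$.

\subsubsection{The Example of Ong, Kellett, and Johnson}
Rename the outputs $d,b,a,c$ in~\cite{okj} as $00,01,10,11$. The uplink then has the form in Corollary~\ref{cor:families}(ii), with noise probabilities $0.4,0.2,0.1,0.3$ in that order. It satisfies \eqref{eq:criterion}, in agreement with the gain found there. Now exchange the probabilities $0.2$ and $0.3$. Then $N_1\oplus N_2$ equals one with probability $0.4$ and $N_1$ with probability $0.3$, so the criterion fails. Hence $\CF=\CC=0.1536$, although the cut-set bound is $0.1884$.

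\subsubsection{Two Uplinks in Parallel}
Let one uplink show $X_1$ or $X_1\oplus X_2$, each with probability $1/2$. Let a second show $X_2$ or $X_1\oplus X_2$, each with probability $1/2$. By Corollary~\ref{cor:families}, each has $\CF=\CC=1$. Use them independently in parallel, and let $\pi_i$ complement both of user $i$'s bits. The first uplink always detects a change by user 1 alone, and the second always detects a change by user 2 alone, so $\beta_1=\beta_2=0$. A change by both users is missed when both uplinks show the sum, so $\omega=1/4$. The combined uplink thus has $\CC=2$ and $\CF\geq9/4$. The FDF sum capacity is therefore not additive.

\section{Conclusion}

We have compared CDF with the best FDF strategy, over all functions and all codes, when the uplink limits the rates. For ordered symmetric binary-input uplinks, FDF has a higher sum rate exactly when the output tells more about the sum than about either input. For Gaussian uplinks, it has a higher sum rate at some power exactly when the signal subspaces are less than $60^\circ$ apart. On the other side of each threshold, the FDF rate region is the multiple-access capacity region.

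Our results do not give a criterion for all discrete memoryless uplinks, and they do not settle the Gaussian case in which $\theta<60^\circ$ but $\rho(P)\leq1/2$. Where a gain exists, we bound it but do not determine it, and the gain that we construct becomes small near the thresholds.

\end{document}
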